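\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diam}{diam}

\title{Characterization of Latent Distributions with H\"older Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural Causal Models (NCMs) simulate hidden confounders by transforming uniform noise. To analyze deep architectures, Tan, Blanchet and Syrgkanis showed that a distribution that is bounded below on a deformed cube is generated exactly by a H\"older curve. We ask which distributions have such a generator, and we give a complete answer. A compactly supported distribution on any metric space is generated by a $1/s$-H\"older curve if and only if, in every small ball of its support, the connected component of the center has mass at least a constant times the radius to the power $s$. No exponent is lost, and the best H\"older constant is determined up to a factor that depends only on $s$. It follows that a continuum is a $1/s$-H\"older curve exactly when a packing sum is finite. It also follows that every connected attractor of an iterated function system has a H\"older parametrization at its similarity dimension. For NCMs, the theorem identifies the latent distributions that H\"older-regularized generators can express and gives depth rates on supports of arbitrary topology.
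\end{abstract}

\section{Introduction}
Bounds on a causal effect are valid only if the models over which they are computed can reproduce the unknown hidden confounders. In a Neural Causal Model (NCM) \cite{xia}, these confounders are functions of uniform noise. It therefore matters which distributions can be produced by functions of a given regularity.

Tan, Blanchet and Syrgkanis \cite{tbs} met this issue in their proof that partial identification by NCMs is consistent. They consider a distribution $\PP$ whose support is the image of $[0,1]^D$ under a Lipschitz homeomorphism. They assume that $\PP$ dominates a multiple of the image of Lebesgue measure and puts no mass on the boundary. By adjusting the speed of a Hilbert curve, they write $\PP$ as the law of $\gamma(Z)$, where $Z$ is uniform on $[0,1]$ and $\gamma$ is $1/D$-H\"older. A deep network then approximates $\gamma$. The construction depends on the cube. It does not cover the uniform law on a sphere, a density that vanishes at one point, or a fractal.

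We ask for the exact scope of this representation: \emph{given $s\geq1$, which distributions are generated by a $1/s$-H\"older curve?} One condition is clearly necessary. After visiting a point $x$, the curve needs time of order $r^s$ to leave the ball of radius $r$ around $x$. The part of the support that can be reached from $x$ inside that ball must therefore have mass at least of order $r^s$. We prove that this is the only obstruction. Our results are the following.
\begin{itemize}
\item The mass condition is necessary and sufficient in every metric space, with constants that depend only on $s$ (Theorem~\ref{thm:main}).
\item A compact connected space is the image of a $1/s$-H\"older curve if and only if a packing sum is finite (Theorem~\ref{thm:sets}). Connected attractors of iterated function systems are such images at their similarity dimension, with no separation condition (Corollary~\ref{cor:ifs}).
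\item We determine, up to constants, the expressive power of H\"older-regularized generators. We also remove the support and density assumptions from the depth rate of \cite{tbs} (Corollary~\ref{cor:nn}).
\end{itemize}

\paragraph{Related Work}
Approximate generation from low-dimensional noise is studied in \cite{peb,ylw} for general distributions, in \cite{riegler} for rectifiable measures and in \cite{wang} for manifolds. The question here is exact generation with a fixed modulus of continuity. Without a modulus the answer is known: every distribution whose support is a continuous image of $[0,1]$ has a continuous generator \cite[Section~9.7]{bogachev}.

For sets, Wa\.zewski \cite{waz} characterized Lipschitz curves as the continua of finite length. For $s>1$, Badger, Naples and Vellis \cite{bnv} give a sufficient condition based on flatness. Parametrizations of quasiconvex doubling spaces appear in \cite{ht}, and parametrizations from connected covers in \cite{bmns}. Balka and Keleti \cite{bk} characterize H\"older images of compact \emph{subsets} of the line through optimal orderings of finite sets. Remes \cite{remes} reached the critical exponent for connected self-similar sets with the open set condition. For general connected attractors, Badger and Vellis \cite{bv} obtain every $s$ strictly above the similarity dimension, and the endpoint under further assumptions. To our knowledge, neither Theorem~\ref{thm:main} nor Theorem~\ref{thm:sets} was known for $s>1$.

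Our proofs borrow a coloring argument of Asinowski et al.\ \cite{asinowski}, ball growing in the style of Awerbuch and Peleg \cite{ap}, and the standard Frostman-type construction of a measure on a tree of nets.

\paragraph{Organization of this paper}
Section~\ref{sec:prelim} contains the definitions. Section~\ref{sec:main} states the characterizations and explains the construction. Section~\ref{sec:ncm} applies them to NCMs. All proofs are in the appendix.

\section{Preliminary}\label{sec:prelim}
Fix $s\geq1$. Let $\PP$ be a Borel probability measure concentrated on its compact support $X$, which carries a metric $d$. Write $\lambda$ for Lebesgue measure on $[0,1]$.

\begin{definition}[H\"older generator]
A \emph{$1/s$-H\"older generator} of $\PP$ with constant $H$ is a map $\gamma:[0,1]\to X$ such that
\[
\gamma_\#\lambda=\PP,\qquad d(\gamma(t),\gamma(t'))\leq H|t-t'|^{1/s}\quad\text{for all }t,t'.
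\]
Let $H_s(\PP)$ be the infimum of such constants, or $\infty$ if there is no such map.
\end{definition}

Let $B(x,r)$ be the closed ball in $X$, and let $C(x,r)$ be the connected component of $x$ in $B(x,r)$. This is a closed set.

\begin{definition}[Thickness]
Let $A_s(\PP)$ be the infimum of the numbers $A>0$ such that
\begin{equation}\label{eq:thick}
\PP(C(x,r))\geq\min\{1,(r/A)^s\}\qquad\text{for all }x\in X,\ r>0.
\end{equation}
We call $\PP$ \emph{$s$-thick} if $A_s(\PP)<\infty$.
\end{definition}

Taking $r=A$ shows that an $s$-thick distribution has connected support.

\textbf{Notations.} The push-forward of $\mu$ by $f$ is $f_\#\mu$. We write $W$ and $W_\infty$ for the Wasserstein distances of orders $1$ and $\infty$. A continuum is a compact connected metric space. All networks use the ReLU activation.

\section{Characterization of H\"older Generators}\label{sec:main}
\subsection{Distributions}

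\begin{theorem}\label{thm:main}
A distribution has a $1/s$-H\"older generator if and only if it is $s$-thick. More precisely, there is a constant $C_s$, depending only on $s$, such that
\[
A_s(\PP)\leq H_s(\PP)\leq C_sA_s(\PP).
\]
\end{theorem}

The theorem needs no doubling property of $X$ or $\PP$, and $\PP$ may have atoms. On many supports, components can be replaced by balls. Recall that $X$ has \emph{bounded turning} if, for some $\kappa$, any $x,y\in X$ lie in a connected subset of diameter at most $\kappa d(x,y)$. Compact convex sets and compact connected smooth manifolds are examples.

\begin{corollary}\label{cor:balls}
Suppose that $X$ has bounded turning. Then $\PP$ has a $1/s$-H\"older generator if and only if there is $c>0$ with $\PP(B(x,r))\geq cr^s$ for all $x\in X$ and $0<r\leq1$. If $X=[0,1]^D$ and $s=D$, this holds if and only if $\PP$ dominates a positive multiple of Lebesgue measure.
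\end{corollary}

Thus the lower bound assumed in \cite{tbs} is necessary on the cube at the exponent $1/D$. A density that vanishes polynomially only changes the exponent. For example, a product of $\mathrm{Beta}(a_j,b_j)$ laws has a $1/s$-H\"older generator exactly when $s\geq\sum_j\max\{1,a_j,b_j\}$.

\subsection{Supports}
For a continuum $X$ with more than one point, define
\[
S_s(X)=\sup\Big\{\sum_{i=1}^n r_i^s:\ 0<r_i\leq\diam X,\ \text{the sets }C(x_i,r_i)\text{ are pairwise disjoint}\Big\}.
\]

\begin{theorem}\label{thm:sets}
The continuum $X$ is the image of a $1/s$-H\"older map on $[0,1]$ if and only if $S_s(X)<\infty$. The infimum $H$ of the H\"older constants of such maps satisfies
\[
S_s(X)^{1/s}\leq H\leq 288\,C_s\,S_s(X)^{1/s}.
\]
\end{theorem}

Suppose that $X$ can be covered by $O(r^{-s'})$ connected sets of diameter at most $r$, for every small $r$. Disjoint components with radii at least $r$ have their centers in different sets of this cover. Summing over dyadic $r$ gives $S_s(X)<\infty$ for all $s>s'$. The general bound of \cite{bmns} gives a $1/s$-H\"older parametrization for $s>2s'$.

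Components cannot be replaced by balls in general. Consider the planar comb with base $[0,1]$ and a tooth of height $1/\log(n+2)$ at each point $1/n$. Put mass proportional to $8^{-k}$ on each point of a maximal $2^{-k}$-separated set, for all $k\geq0$. Then every small ball has mass at least $cr^3$. But the upper halves of the teeth show that $S_s=\infty$ for every $s$.

\begin{corollary}\label{cor:ifs}
Let $f_1,\dots,f_n$ be maps of a complete metric space, where $f_i$ is $\ell_i$-Lipschitz and $0<\ell_i<1$. Suppose that the attractor $X=\bigcup_if_i(X)$ is connected and is not a point. Define $s$ by $\sum_i\ell_i^s=1$. Then the invariant measure $\PP=\sum_i\ell_i^s(f_i)_\#\PP$ has a $1/s$-H\"older generator. In particular, $X$ is a $1/s$-H\"older curve.
\end{corollary}

\subsection{Generator Construction}
We prove Theorem~\ref{thm:main} by solving a finite problem with constants that do not depend on its size.

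\begin{definition}[Thick graph]
Consider a finite connected graph with vertex set $V$, a metric $d$ on $V$, and masses $m(v)\geq1$. It is \emph{thick} if adjacent vertices are at distance at most $1$ and, for all $v\in V$ and $r\geq1$, some connected vertex set $S$ satisfies
\[
v\in S\subset B(v,r),\qquad m(S)\geq\min\{r^s,m(V)\}.
\]
Balls and diameters refer to $d$, which need not be the graph distance.
\end{definition}

\begin{proposition}\label{prop:tree}
There is $\Lambda=\Lambda(s)>1$ such that every thick graph has a spanning tree that is thick for the metric $d/\Lambda^2$.
\end{proposition}

A \emph{visit} is a vertex together with a nonnegative duration. A \emph{walk} is a finite sequence of visits in which consecutive vertices are equal or adjacent. A \emph{segment} is a run of consecutive visits of a walk.

\begin{proposition}\label{prop:walk}
There is $C'=C'(s)$ such that every thick tree has a walk that spends total time $m(v)$ at each vertex $v$, and in which every segment of duration $t$ has diameter at most $C'(1+t^{1/s})$.
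\end{proposition}

Two simple approaches to Proposition~\ref{prop:walk} fail. Reserving a separate share of the mass for each scale loses a factor equal to the number of scales. Depth-first search uses the mass only once, but in a complete binary tree with unit masses it reaches depth $n$ in time at most $n$.

We instead cut the tree into paths and run along each path at most six times. The side branches are shared among these runs and serve as delays. A short branch is traversed completely. A long branch is entered only to a depth proportional to the distance already travelled along the path. Along any stretch of the path, either the short branches and the path itself hold enough mass, or there are so many long branches that the partial visits take enough time.

\section{Approximation of Latent Distributions in Neural Causal Models}\label{sec:ncm}

\begin{corollary}\label{cor:nn}
Let $\PP$ have compact support $X\subset\R^D$.
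\begin{enumerate}
\item Let $\mathcal G_{s,H}$ be the closure under $W$ of the laws $g_\#\lambda$, where $g$ ranges over networks that are $1/s$-H\"older on $[0,1]$ with constant $H$. Then
\[
A_s(\PP)<H/(3C_s)\quad\Longrightarrow\quad\PP\in\mathcal G_{s,H}\quad\Longrightarrow\quad A_s(\PP)\leq H.
\]
\item If $\PP$ is $s$-thick, there are networks $g$ of width $O(D)$ and depth $L$ with $W_\infty(g_\#\lambda,\PP)=O(L^{-2/s})$.
\item If $X$ is contained in a continuum $X'\subset\R^D$ with $S_s(X')<\infty$, there are networks $g$ of width $O(D)$ and depth $L$ with $W(g_\#\lambda,\PP)=O(L^{-2/s})$, uniformly over such $\PP$.
\end{enumerate}
\end{corollary}

By the first part, H\"older regularization of a generator with scalar noise amounts to assuming that the confounder is thick.

For the other parts, recall the error decomposition in \cite[Section~3]{tbs}. It concerns a bounded structural causal model with Lipschitz structural functions $f_i$ and independent latent variables $\boldsymbol U$. If these are replaced by $\hat f_i$ and $\hat{\boldsymbol U}$, every interventional law moves in $W$ by at most a constant times
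\[
\sum_i\|f_i-\hat f_i\|_\infty+W\big(P(\boldsymbol U),P(\hat{\boldsymbol U})\big).
\]
The third part makes the last term $O(L^{-2/s})$ whenever each latent variable lives on a continuum with finite $S_s$. Here $s$ can be much smaller than the ambient dimension. One can always take a cube and $s=D$, so the rate $L^{-2/D}$ of \cite{tbs} holds for every bounded latent distribution. This last special case needs only the Hilbert curve in place of Theorem~\ref{thm:sets}.

\section{Conclusion}
A lower bound on the mass of ball components decides whether a distribution has a H\"older generator, and a packing sum decides whether a set is a H\"older curve. We have not optimized $C_s$, and we do not know whether it can be bounded independently of $s$. Vector noise raises a further question. An $\alpha$-H\"older image of the uniform law on $[0,1]^k$ is $k/\alpha$-thick, but our construction gives the converse only for $k=1$.

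\appendix
\section{Proof of the Characterization}

\subsection{Proof of Proposition~\ref{prop:tree}}
Set
\[
p=\lceil2s\rceil,\qquad J=6^p,\qquad n=38pJ,\qquad\Lambda=n^2,
\]
so that $\Lambda^s\leq n^p$. We construct successively coarser partitions $\mathcal P_0,\mathcal P_1,\dots$ of $V$ into connected cells such that
\begin{equation}\label{eq:cells}
\diam Q\leq\Lambda^{k+1},\qquad m(Q)\geq\min\{\Lambda^{ks},m(V)\}\qquad(Q\in\mathcal P_k).
\end{equation}
This suffices. For large $k$ we have $\mathcal P_k=\{V\}$. Joining the cells level by level gives a spanning tree in which every cell is connected. Given $v$ and $r\geq1$, take the least $k\geq0$ with $\Lambda^k\geq r$. The cell of $v$ in $\mathcal P_k$ has diameter at most $\Lambda^2r$ and mass at least $\min\{r^s,m(V)\}$.

Let $\mathcal P_0$ consist of singletons. Suppose that $\mathcal P_{k-1}$ is given. Call its cells \emph{blocks}, and put $r=\Lambda^k$. Blocks have diameter at most $r$. Call a set \emph{heavy} if its mass is at least $\min\{r^s,m(V)\}$. Any union of $n^p$ blocks is heavy.

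\textbf{Step 1: Choose seeds.}
Take a maximal family of disjoint, connected, heavy unions of blocks, each of diameter at most $12Jr$. Call these sets \emph{seeds}, and let $Z$ be the set of blocks outside them.

For $Q\in Z$, apply thickness with radius $r$ at a vertex of $Q$. Let $N(Q)$ be the union of the blocks that meet the resulting set. It is connected and heavy and has diameter at most $4r$, so it meets a seed. Remove the seeds from $N(Q)$, and let $P(Q)$ be the component containing $Q$. Then $P(Q)$ is a union of blocks and is adjacent to a seed.

Form an auxiliary graph on $Z$ by joining $Q$ and $Q'$ when $P(Q)\cap P(Q')\neq\emptyset$. For an integer $t\geq1$, let $\beta(Q,t)$ be the ball of radius $t$ in this graph, and set
\[
U(Q,t)=\bigcup_{Q'\in\beta(Q,t)}P(Q').
\]
This set is connected, avoids the seeds, and is adjacent to a seed. Its diameter is at most $4r(2t+1)\leq12tr$. By maximality of the family of seeds, $U(Q,J)$ is not heavy. Hence $|\beta(Q,J)|<n^p$.

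\textbf{Step 2: Cover the remaining blocks with few colors.}
By the last inequality, each $Q\in Z$ has some $t\in\{1,6,\dots,6^{p-1}\}$ with
\[
|\beta(Q,6t)|\leq n|\beta(Q,t)|.
\]
Fix one such $t$ and call it the type of $Q$. Among the blocks of type $t$, choose a maximal set of \emph{centers} whose balls $\beta(Q,t)$ are disjoint. The sets $U(Q,2t)$ of these centers cover all blocks of type $t$.

Order the centers of type $t$ by decreasing $|\beta(Q,t)|$. Suppose that $Q'$ precedes $Q$ and that $U(Q',2t)$ meets $U(Q,2t)$. Then $Q'\in\beta(Q,4t+1)$. So $\beta(Q',t)$ is contained in $\beta(Q,6t)$, and it is at least as large as $\beta(Q,t)$. By disjointness, there are at most $n-1$ such $Q'$. Greedy coloring with $n$ colors therefore makes sets of the same color disjoint.

Use different colors for different types. We have covered all blocks in $Z$ by sets $U$ of diameter at most $12Jr$, using $pn$ colors.

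\textbf{Step 3: Grow the seeds.}
Start with one cell for each seed, and process the colors in turn. From each set $U$ of the current color, delete the vertices assigned before this round. Every remaining component is a union of blocks. It is also adjacent to a previously assigned vertex, because $U$ is connected and adjacent to a seed. Add the component to the cell of that vertex.

Cells remain connected and heavy. In each round, the largest distance from a vertex to the seed of its cell grows by at most $12Jr+1\leq13Jr$. The final cells partition $V$ and have diameter at most
\[
12Jr+26pnJr\leq38pnJr=\Lambda r.
\]
This proves \eqref{eq:cells}.\qed

\subsection{Proof of Proposition~\ref{prop:walk}}
Set
\[
K=\lceil16(1+32^s)\rceil,\qquad\delta_0=20K,\qquad c=\delta_0^{-s}/6.
\]

\textbf{Step 1: Decompose the tree.}
Choose a root. Let $Y$ consist of a vertex $v_0$, called its \emph{top}, and all descendants of $v_0$. Choose a vertex of $Y$ farthest from $v_0$, and let $h_Y$ be its distance from $v_0$. The path $v_0,\dots,v_n$ to this vertex is the \emph{spine} of $Y$. Put
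\[
a_i=\max_{j\leq i}d(v_0,v_j).
\]
Then $0\leq a_{i+1}-a_i\leq1$ and $a_n=h_Y$.

The components left after removing the spine are the \emph{children} of $Y$. Each again consists of a vertex and its descendants, and is attached to one spine vertex. Starting from the whole tree and repeating, we obtain a family of \emph{branches} whose spines partition $V$.

A child $Y'$ attached at $v_i$ has \emph{budget} $b_{Y'}=a_i/8$. We call it \emph{early} if $b_{Y'}<1$. Otherwise we call it \emph{short} if $h_{Y'}\leq b_{Y'}$, and \emph{long} if $h_{Y'}>b_{Y'}$. The whole tree counts as early.

\textbf{Step 2: Define the walk.}
We construct a \emph{tour} $M_Y$ for every branch, and also an \emph{excursion} $E_Y$ for every long branch. Both are walks in $Y$ that begin and end at its top, and we call both \emph{loops}. The \emph{delay} of a short branch is its tour. The delay of a long branch is its excursion. Early branches have no delay.

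Suppose that the loops of the children of $Y$ have been constructed. List their delays in order of attachment along the spine, and weight each delay by its duration. Color them with colors $1,\dots,6$ by Lemma~\ref{lem:color}.

The tour $M_Y$ consists of \emph{passes} $1,2,3,4$, which run down, up, down and up the whole spine. If $Y$ is long, let $e$ be the first index with $a_e\geq b_Y$. The excursion $E_Y$ consists of pass $5$ from $v_0$ to $v_e$ and pass $6$ back to $v_0$.

A pass makes one \emph{stop} at each spine vertex that it covers. The stop of pass $j$ at $v_i$ begins with a visit to $v_i$ of duration $m(v_i)/6$. It then runs the delays of color $j$ attached at $v_i$, each followed by a visit to $v_i$ of duration zero. In the same way, the stop of pass $2$ also takes everything left over at $v_i$. This means the tours of the early and long children attached there and, if passes $5$ and $6$ do not stop at $v_i$, their waiting times and delays.

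Every loop of every child is used exactly once. By induction, the loops of $Y$ together spend time $m(v)$ at each $v\in Y$. In particular, the delay of a short branch $Y$ has duration $m(Y)$. Our walk is the tour of the whole tree.

\textbf{Step 3: Delays stay nearby.}
We show by induction that the delay of a branch $Y$ stays within $4b_Y$ of its top. Assume this for the children of $Y$. A delay attached at $v_i$ has $a_i\geq8$ and stays within $a_i+1+a_i/2$ of $v_0$. Thus
\begin{equation}\label{eq:near}
\text{every delay attached at $v_i$ lies in }B(v_0,2a_i).
\end{equation}
If $Y$ is long, it follows that $E_Y$ lies in $B(v_0,2a_e)$, and $2a_e\leq2(b_Y+1)\leq4b_Y$. If $Y$ is short, the claim follows from $h_Y\leq b_Y$.

\textbf{Step 4: Every pass is slow.}
We prove two statements by induction, from children to parents.
\begin{enumerate}
\item[(a)] Suppose that a pass of $Y$ covers $v_\alpha,\dots,v_\beta$, and that these vertices have diameter $\delta\geq\delta_0$. Then its stops with indices strictly between $\alpha$ and $\beta$ have total duration at least $c\delta^s$.
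\item[(b)] If $Y$ is long, then $E_Y$ has duration at least $cb_Y^s$.
\end{enumerate}
Statement (b) follows from (a) for the same branch. If $b_Y\geq\delta_0$, apply (a) to pass $5$. Otherwise the first visit already lasts at least $1/6\geq cb_Y^s$.

We now prove (a), assuming (b) for the children. The indices $i\in[\alpha,\beta]$ with $a_i<\delta/4$ form an initial interval, possibly empty, whose vertices have diameter at most $\delta/2$. The other vertices therefore have diameter at least $\delta/2-1\geq\delta/4$. Choose $i<j$ in $[\alpha,\beta]$ with
\[
a_i\geq\delta/4,\qquad d(v_i,v_j)\geq\delta/4.
\]
Every child attached between $v_i$ and $v_j$ has budget at least $\delta/32\geq1$, so it is short or long.

Put $r=\delta/(20K)\geq1$. Along the spine from $v_i$ to $v_j$, the distance from $v_i$ goes from $0$ to at least $5Kr$ in steps of size at most $1$. So for each $l=1,\dots,K$, some vertex of this path has distance from $v_i$ in $[(4l-1)r,4lr]$. Apply thickness at that vertex with radius $r$, and call the resulting set $S_l$. All points of $S_l$ have distance from $v_i$ in $[(4l-2)r,(4l+1)r]$. Hence the sets $S_l$ are disjoint and avoid $v_i$ and $v_j$. Since $S_l\neq V$, we have $m(S_l)\geq r^s$.

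Let $I_l$ be the set of indices of the spine vertices in $S_l$. Since $S_l$ is connected in the tree, $I_l\subset(i,j)$. For the same reason, $S_l$ is contained in the union of these spine vertices and the children attached to them. Define the \emph{load} of $I_l$ as the mass of its spine vertices plus the durations of the delays attached to them. If all the attached children are short, the load is at least $m(S_l)\geq r^s=(\delta/\delta_0)^s$. If one of them is long, the load is at least $c(\delta/32)^s$ by (b). In both cases the load is at least $c(\delta/32)^s$.

Consider the delays attached strictly between $v_i$ and $v_j$, and discard the $16$ heaviest. At least $K-16$ of the disjoint sets $I_l$ lose no delay. By Lemma~\ref{lem:color}, our pass receives at least $1/16$ of the remaining weight. It also receives at least $1/6$ of the mass of each spine vertex. Its stops with indices in $(i,j)$ therefore last at least
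\[
\frac{K-16}{16}\,c\Big(\frac{\delta}{32}\Big)^s\geq c\delta^s.
\]
This proves (a).

\textbf{Step 5: Bound an arbitrary segment.}
Fix $t\geq0$ and put $R=\max\{\delta_0,(t/c)^{1/s}\}$. Suppose that a segment of duration at most $t$ meets the stops at $v_\alpha$ and $v_\beta$ of one pass, where $\alpha\leq\beta$. It contains all the stops between them, so (a) gives
\begin{equation}\label{eq:pass}
\diam\{v_\alpha,\dots,v_\beta\}\leq R.
\end{equation}

First consider an initial segment of a loop, of duration at most $t$. Let $i$ be the largest index of a stop of the first pass that it meets. By \eqref{eq:pass}, $a_i\leq R$. If the segment ends during the first pass, it lies in $B(v_0,2a_i)$ by \eqref{eq:near}, because that pass runs no loops other than delays. If it extends further, then $i=n$ for a tour and $i=e$ for an excursion, and the whole loop lies in $B(v_0,2a_i)$. In both cases the segment stays within $2R$ of the top. The same argument applies to final segments, because passes $4$ and $6$ also run no loops other than delays.

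Now let $\sigma$ be any segment of duration $t$ in the full walk. Any two loops occupy nested or disjoint parts of the walk. Take the smallest loop containing $\sigma$. It has at most four passes, and consecutive passes share an end vertex. By \eqref{eq:pass}, the spine vertices of its stops met by $\sigma$ have diameter at most $4R$.

By minimality, $\sigma$ meets each loop inserted in these stops in an initial segment, a final segment, or not at all. Every vertex of $\sigma$ is therefore within $2R+1$ of one of those spine vertices. Hence $\diam\sigma\leq8R+2$, which proves the proposition.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
\textbf{Step 1: Necessity.}
Let $\gamma$ be a generator with constant $H>0$. Its image is compact and has full measure, so it equals $X$. Given $x=\gamma(t)$ and $r>0$, the times within $(r/H)^s$ of $t$ form an interval of length at least $\min\{1,(r/H)^s\}$. The image of this interval is a connected subset of $B(x,r)$ containing $x$. So \eqref{eq:thick} holds with $A=H$.

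\textbf{Step 2: Discretization.}
Conversely, suppose that \eqref{eq:thick} holds, and rescale the metric so that $A=1$. Fix $0<\epsilon<1$. Let $V$ be a maximal subset of $X$ with pairwise distances at least $\epsilon$. Assign each point of $X$ to a nearest point of $V$, breaking ties in a fixed order. This gives a finite Borel partition with
\[
B(v,\epsilon/3)\subset X_v\subset B(v,\epsilon).
\]
Join $v$ and $w$ when $d(v,w)\leq2\epsilon$, and define
\[
d'=d/(2\epsilon),\qquad m(v)=(3/\epsilon)^s\,\PP(X_v).
\]
By \eqref{eq:thick}, $m(v)\geq1$.

If $F\subset X$ is connected, then $V_F=\{v:X_v\cap F\neq\emptyset\}$ is connected in the graph. Indeed, the closed balls $B(v,\epsilon)$ with $v\in V_F$ cover $F$ and all meet it, and two of them can intersect only if their centers are adjacent. Taking $F=X$ shows that the graph is connected.

For $r\geq1$, take $F=C(v,\epsilon r)$. Then $V_F$ contains $v$ and lies within $d'$-distance $(r+1)/2\leq r$ of $v$. Moreover,
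\[
m(V_F)\geq(3/\epsilon)^s\min\{1,(\epsilon r)^s\}\geq\min\{m(V),r^s\}.
\]
So the graph is thick for $d'$.

\textbf{Step 3: Passage to the limit.}
Apply Propositions~\ref{prop:tree} and~\ref{prop:walk}, and divide all durations by $m(V)=(3/\epsilon)^s$. The walk defines a step function $\gamma_\epsilon:[0,1]\to X$ whose law gives mass $\PP(X_v)$ to each $v$. Thus $W((\gamma_\epsilon)_\#\lambda,\PP)\leq\epsilon$.

The visits strictly between those at times $t$ and $t'$ had total duration at most $m(V)|t-t'|$ before the division. We apply Proposition~\ref{prop:walk} to them and add the two end steps. In the original metric, this gives
\[
d(\gamma_\epsilon(t),\gamma_\epsilon(t'))\leq2\Lambda^2(C'+2)\epsilon+6\Lambda^2C'|t-t'|^{1/s}.
\]
By compactness, there is a sequence $\epsilon\to0$ along which $\gamma_\epsilon$ converges at all rational times. By the last inequality, it then converges uniformly to a $1/s$-H\"older map $\gamma$ with constant $C_s=6\Lambda^2C'$. Uniform convergence gives $\gamma_\#\lambda=\PP$.\qed

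\section{Proof of the Consequences}

\begin{proof}[Proof of Corollary~\ref{cor:balls}]
Bounded turning gives $B(x,r/\kappa)\subset C(x,r)\subset B(x,r)$, and $C(x,r)=X$ for $r\geq\diam X$. So the ball condition is equivalent to thickness, and Theorem~\ref{thm:main} applies. On the cube with $s=D$, the ball condition and Lebesgue's differentiation theorem bound the density of the absolutely continuous part of $\PP$ from below. The converse is immediate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sets}]
Suppose that $\gamma$ maps $[0,1]$ onto $X$ with constant $H$. Then $\diam X\leq H$, and $\gamma_\#\lambda$ has support $X$. By Theorem~\ref{thm:main}, it gives mass at least $(r_i/H)^s$ to each $C(x_i,r_i)$. Hence $S_s(X)\leq H^s$.

Conversely, normalize $\diam X=1$ and suppose that $S=S_s(X)<\infty$. We construct a thick measure. Let $\rho(x,y)$ be the infimum of the diameters of connected sets containing $x$ and $y$. This is a metric with $d\leq\rho\leq1$, and
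\begin{equation}\label{eq:rho}
\rho(x,y)<r\quad\Longrightarrow\quad y\in C(x,r)\quad\Longrightarrow\quad\rho(x,y)\leq2r.
\end{equation}
Choose nested maximal sets $N_0\subset N_1\subset\cdots$, where the pairwise $\rho$-distances in $N_k$ exceed $4^{-k}$. They are finite by \eqref{eq:rho} and $S<\infty$, and $N_0$ is a single point. Form a rooted tree with nodes $(k,z)$, $z\in N_k$. The parent of $(k+1,y)$ is given by a $\rho$-nearest point of $N_k$. Every node has a child, and all descendants of $(k,z)$ are within $\rho$-distance $\frac43 4^{-k}$ of $z$.

Let $(k,z)$ and $(l,y)$ be incomparable nodes with $k\leq l$. We claim that $\rho(z,y)>4^{-k}/6$. This is clear if $k=l$. Otherwise let $y'$ be the ancestor of $(l,y)$ at level $k+1$. Its parent is not $z$, so $\rho(z,y')>4^{-k}/2$. Also $\rho(y',y)\leq4^{-k}/3$, which proves the claim. By \eqref{eq:rho}, the sets $C(z,4^{-k}/24)$ are disjoint as $(k,z)$ ranges over an antichain.

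For a node $u$, let $w(u)$ be the supremum of $\sum4^{-ls}$ over finite antichains of nodes $(l,y)$ in the subtree rooted at $u$. Then
\[
w(\text{root})\leq24^sS,\qquad w(k,z)\geq4^{-ks},\qquad w(u)\geq\sum_{u'\text{ child of }u}w(u').
\]
Descend from the root at random, choosing each child with probability proportional to $w$. A node $u$ is reached with probability at least $w(u)/w(\text{root})$. The points along the descent converge in $(X,d)$. Let $\PP$ be the law of the limit.

Given $x$ and $k$, choose $z\in N_k$ with $\rho(x,z)\leq4^{-k}$. By \eqref{eq:rho}, all descendants of $(k,z)$ lie in the closed set $C(x,3\cdot4^{-k})$. This set therefore has mass at least $4^{-ks}/(24^sS)$. For $r<1$, choose $k$ with $3\cdot4^{-k}\leq r<12\cdot4^{-k}$ to obtain $\PP(C(x,r))\geq(r/288)^s/S$. For $r\geq1$ we have $C(x,r)=X$. Thus $\PP$ has support $X$ and $A_s(\PP)\leq288S^{1/s}$. Theorem~\ref{thm:main} completes the proof.
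\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ifs}]
The number $s$ is at least the Hausdorff dimension of $X$, so $s\geq1$. Normalize $\diam X=1$. For a word $w$, let $f_w$ be the corresponding composition and $\ell_w$ the product of its constants. Given $x\in X$ and $r<1$, take the shortest prefix $w$ of an address of $x$ with $\ell_w\leq r$. The set $f_w(X)$ is connected, contains $x$ and has diameter at most $r$. Hence
\[
\PP(C(x,r))\geq\PP(f_w(X))\geq\ell_w^s\geq(r\min_i\ell_i)^s.
\]
Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nn}]
For the first part, suppose that $A_s(\PP)<H/(3C_s)$, and take a generator with constant $H/3$. Its piecewise linear interpolants on uniform grids are networks and converge uniformly to it. They have constant $H/3$ inside each grid interval and between grid points, and hence constant $H$ overall. Conversely, suppose that networks with constant $H$ have laws converging to $\PP$. They are uniformly bounded and equicontinuous, so a subsequence converges uniformly to a generator of $\PP$ with constant $H$. Thus $A_s(\PP)\leq H$.

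For the other parts we use two published results. Both concern networks on $[0,1]$ of a fixed absolute width and depth $L$.
\begin{itemize}
\item They approximate any real $1/s$-H\"older function with constant $H$ to uniform error $O(HL^{-2/s})$ \cite[Theorem~2]{yarotsky}.
\item They approximate any $f$ in the Sobolev space $W^{1,1}$ to $L^1$ error $O(\|f\|_{W^{1,1}}L^{-2})$ \cite[Theorem~1]{siegel}.
\end{itemize}
Applying the first result to each coordinate of a generator proves the second part.

For the third part, let $\gamma:[0,1]\to X'$ be a $1/s$-H\"older surjection with constant $H$, and let $\hat\gamma$ be its network approximation. The map $x\mapsto\min\gamma^{-1}(x)$ is a Borel right inverse of $\gamma$. Let $q$ be the quantile function of the image of $\PP$ under this map. Then $(\gamma\circ q)_\#\lambda=\PP$.

Since $q$ is monotone with values in $[0,1]$, it is an $L^1$ limit of functions with $W^{1,1}$ norm at most $2$. So there is a network $\hat q$, clipped to $[0,1]$, with $\|q-\hat q\|_{L^1}=O(L^{-2})$. By Jensen's inequality,
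\[
W\big((\hat\gamma\circ\hat q)_\#\lambda,\PP\big)\leq\|\hat\gamma-\gamma\|_\infty+H\|q-\hat q\|_{L^1}^{1/s}=O(L^{-2/s}).
\]
The composition has width $O(D)$ and depth $O(L)$. Rescaling $L$ finishes the proof.
\end{proof}

\section{Technical Lemma}
The following is a weighted form of the coloring theorem for bottomless rectangles of Asinowski et al.\ \cite{asinowski}. The coloring procedure is theirs, and we include it for completeness. Ties between weights are broken in a fixed order.

\begin{lemma}\label{lem:color}
Any finite row of items with nonnegative weights has a coloring with six colors with the following property. In every run of consecutive items, the total weight of each color is at least $1/16$ of the weight that remains after the $16$ heaviest items of the run are removed.
\end{lemma}

\begin{proof}
Insert the items into their positions in order of decreasing weight. We maintain a partial coloring of the items present with two properties.
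\begin{enumerate}
\item[(i)] Any $16$ consecutive items present include all six colors.
\item[(ii)] Any two items of the same color have at least five items present between them.
\end{enumerate}
An insertion preserves (ii). If it violates (i) for a color $j$, it creates one maximal run of exactly $16$ items without color $j$. By (ii), no color appears twice among the six middle items of this run. Since $j$ is absent, one of these six is uncolored. Give it color $j$. It has at least five items of the run on each side, so (ii) is preserved, and (i) is restored for $j$. Repeat this for each violated color. After the last insertion, color the remaining items arbitrarily.

Now fix a run of the full row, with weights $w_1\geq w_2\geq\cdots$, padded with zeros. If the run has at least $16l$ items, its $16l$ heaviest items were consecutive when the last of them was inserted. They therefore include at least $l$ items of each color. So the $l$-th heaviest item of each color in the run has weight at least $w_{16l}$. Each color thus has total weight at least
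\[
\sum_{l\geq1}w_{16l}\geq\frac1{16}\sum_{i>16}w_i.\qedhere
\]
\end{proof}

\end{document}
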